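\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\ga}{\gamma}
\newcommand{\gb}{\bar\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact damping thresholds for second order forward-backward dynamical systems with penalty terms}
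\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We study the system of Bo\c t, Csetnek and L\'aszl\'o
$$\ddot x(t)+\ga(t)\dot x(t)+x(t)=J_{\la(t)A}\big(x(t)-\la(t)D(x(t))-\la(t)\be(t)B(x(t))\big)$$
in a Hilbert space, where $A$ is maximally monotone, $B$ is $L_B^{-1}$-cocoercive, and $D$ is only monotone and Lipschitz continuous. Let $\theta=L_B\limsup\la\be$ and $\gb=\lim\ga$. Weak ergodic convergence to a zero of $A+D+N_{\zer B}$ was known for $\gb\ge\sqrt2$, $\theta<1$ and cocoercive $D$. We prove it for $(4-\theta)\gb^2>4$. If $A$ is a convex subdifferential and $\la,\be$ vary slowly, we prove it for $\gb^2>\theta$, a condition that admits arbitrarily small damping as well as arbitrarily large penalty steps. Both thresholds are exact: for each pair $(\gb,\theta)$ with $\gb>0$ that violates one of them, we construct a divergent trajectory in the plane for an operator of the corresponding class. In the subdifferential case we also treat vanishing damping, including $\alpha/t$ with $\alpha>3$, and obtain weak convergence without averaging when $D$ is cocoercive and a standard qualification condition holds.

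\section{Introduction and preliminaries}\label{sec1}

Our starting point is the hierarchical minimization problem
\begin{equation}\label{opt}
\inf_{x\in\argmin\psi}\{f(x)+g(x)\}
\end{equation}
on a real Hilbert space $\HH$. Here $f$ is proper, convex and lower semicontinuous, while $g$ and $\psi$ are convex and have Lipschitz continuous gradients. The optimality condition of \eqref{opt} is the case $A=\partial f$, $D=\nabla g$, $B=\nabla\psi$ of the inclusion
\begin{equation}\label{inc}
0\in Ax+Dx+N_C(x),\qquad C=\zer B\neq\emptyset.
\end{equation}
Throughout the paper $A:\HH\rightrightarrows\HH$ is maximally monotone, $D:\HH\to\HH$ is monotone and $L_D$-Lipschitz continuous, and $B:\HH\to\HH$ is $L_B^{-1}$-cocoercive.

Bo\c t, Csetnek and L\'aszl\'o \cite{BCL} approached \eqref{inc} through the dynamical system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\ddot x(t)+\ga(t)\dot x(t)+x(t)=J_{\la(t)A}\big(x(t)-\la(t)D(x(t))-\la(t)\be(t)B(x(t))\big)\\
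x(0)=u_0,\ \dot x(0)=v_0,
\end{array}\right.
\end{equation}
a second order counterpart of the one in \cite{BC1}. Put
$$\theta:=L_B\limsup_{t\to+\infty}\la(t)\be(t),\qquad \gb:=\lim_{t\to+\infty}\ga(t)\quad\text{(when the limit exists)}.$$
The main theorem of \cite{BCL} gives weak convergence of the $\la$-weighted averages of $x$ to a solution of \eqref{inc}, and strong convergence of $x$ when $A$ is strongly monotone. Besides the usual hypotheses of the penalty approach, which are recalled in Section \ref{sec3}, it requires that $D$ be cocoercive, that $\ga$ be nonincreasing, and that
$$\gb\ge\sqrt2\quad\text{and}\quad\theta<1.$$

We determine the pairs $(\gb,\theta)$ with $\gb>0$ for which these conclusions are valid. The answer depends on the class to which $A$ belongs:
\begin{align}
(4-\theta)\gb^2&>4&&\text{for maximally monotone operators},\label{thr1}\\
\gb^2&>\theta&&\text{for convex subdifferentials}.\label{thr2}
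\end{align}
In the second case we assume $\dot\la/\la\to0$ and $\dot\be/\be\to0$, as holds for products of powers and logarithms. Neither $B$ nor $D$ has to be a gradient, $D$ need not be cocoercive, and $\ga$ need not be monotone or differentiable. Condition \eqref{thr1} implies \eqref{thr2} and forces $\gb>1$ and $\theta<4$, whereas \eqref{thr2} imposes neither bound. For subdifferentials we also allow $\gb=0$, and we prove convergence of the trajectory itself, in particular for problem \eqref{opt}.

Both inequalities have predecessors in the theory without penalization. Attouch and Maing\'e \cite{AM} proved convergence for $\ddot x+\ga\dot x+\nabla f(x)+Bx=0$, with smooth $f$, under the condition $\ga^2>L_B$, and showed by a planar example that this constant cannot be lowered. Bo\c t and Csetnek \cite{BC2} treated second order forward-backward systems with a constant step size by using the cocoercivity of the forward-backward residual; for $\theta<2$ their condition amounts to \eqref{thr1}. Our proof under \eqref{thr1} adapts these arguments. The main new point is \eqref{thr2}: the threshold of \cite{AM} survives the proximal step, although $\partial f$ is then evaluated at $\ddot x+\ga\dot x+x$ and the residual need not even be monotone. Vanishing damping for a rescaled forward-backward residual, again without penalization, was studied in \cite{BH}. Later work on hierarchical problems has modified the dynamics, by adding Tikhonov terms \cite{QSP1,QSP2} or the time derivative of the operator \cite{BCCH2}, or has assumed that both levels are minimization problems \cite{BCCH1}. To our knowledge it does not enlarge the range of parameters for \eqref{sys}.

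The energy used under \eqref{thr2} is inspired by the multipliers of Popov \cite{Popov} and of Zames and Falb \cite{ZF}; see \cite{LRP,ZBLG} for the use of such multipliers in optimization and in games. One of its terms is related to the gap function of Fukushima \cite{Fu}. The weight $\Ga$ by which we handle variable damping is taken from Attouch and Cabot \cite{ACa}, and the passage from ergodic to weak convergence adapts an idea of Bruck \cite{Bruck}.

Section \ref{sec2} deals with existence and regularity of the trajectory, and Section \ref{sec3} with the energy estimates. The convergence theorem is proved in Section \ref{sec4}, and the counterexamples are constructed in Section \ref{sec5}.

We now fix the notation and recall some facts from \cite{book}. The graph, the range and the set of zeros of an operator $M$ are denoted by $\gr M$, $\ran M$ and $\zer M$. If $M$ is maximally monotone, then its resolvent $J_M=(\id+M)^{-1}$ is nonexpansive on $\HH$, its graph is sequentially closed in the weak-strong topology, and
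\begin{equation}\label{minty}
z\in\zer M\iff\<w,u-z\>\ge0\ \text{ for all }(u,w)\in\gr M.
\end{equation}
A continuous monotone operator defined on all of $\HH$ is maximally monotone, and so is its sum with $M$. Cocoercivity of $B$ means that $\|Bx-By\|^2\le L_B\<Bx-By,x-y\>$ for all $x,y$. The set $C$ is closed and convex, with support function $\sigma_C$ and normal cone $N_C$. For $u\in C$ one has $p\in N_C(u)$ exactly when $\sigma_C(p)=\<p,u\>$. With the Fitzpatrick function $\varphi_B(u,p)=\sup_{z\in\HH}\{\<u,Bz\>+\<z,p\>-\<z,Bz\>\}$ we set
$$\Phi(p):=\sup_{u\in C}\varphi_B(u,p)-\sigma_C(p)\qquad(p\in\ran N_C).$$
These definitions give
\begin{equation}\label{fitz}
\Phi(p)\ge\<p-Bz,z-u\>\quad\text{for all }z\in\HH,\ u\in C,\ p\in N_C(u).
\end{equation}
The choice $z=u+p/(2L_B)$ shows that
\begin{equation}\label{fitzlow}
\Phi(p)\ge\|p\|^2/(4L_B).
\end{equation}
We usually omit the argument $t$. The letters $c$ and $K$ denote positive constants that do not depend on $t$ and may change from line to line, and $L^1$ stands for $L^1([0,+\infty))$.

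\section{Existence, uniqueness and regularity of the trajectory}\label{sec2}

The parameters are subject to the following standing assumption.

\medskip
\noindent$(H1)$: $\ga,\la,\be:[0,+\infty)\to(0,+\infty)$ are continuous, $\ga$ is bounded, and
$$\Ga(t):=\int_t^{+\infty}\exp\Big(-\int_t^s\ga\Big)\,ds<+\infty\quad\text{for all }t\ge0.$$

\noindent The function $\Ga$ satisfies
\begin{equation}\label{Gamma}
\dot\Ga=\ga\Ga-1,\qquad \inf_{s\ge t}\ga(s)\le\frac1{\Ga(t)}\le\sup_{s\ge t}\ga(s).
\end{equation}
In particular, $\inf\Ga>0$. If $\gb>0$, then $\Ga\to1/\gb$ and $\dot\Ga\to0$. If $\gb=0$, then $\Ga\to+\infty$.

The next statement is essentially contained in \cite{BCL}.

\begin{theorem}\label{exist}
Under $(H1)$, the system \eqref{sys} has for all $u_0,v_0\in\HH$ a unique solution $x\in C^2([0,+\infty),\HH)$.
\end{theorem}

\begin{proof}
The resolvent identity gives $\|J_{\la A}z-J_{\la'A}z\|\le|1-\la'/\la|\,\|z-J_{\la A}z\|$. Hence $(\la,z)\mapsto J_{\la A}z$ is locally Lipschitz continuous on $(0,+\infty)\times\HH$. As a first order system for $(x,\dot x)$, equation \eqref{sys} therefore has a continuous right-hand side. This right-hand side is globally Lipschitz continuous in the state, uniformly on bounded time intervals, so the Cauchy-Lipschitz theorem applies.
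\end{proof}

From now on $x$ denotes this solution, and
$$r:=\ddot x+\ga\dot x,\qquad y:=x+r,\qquad \xi:=-r/\la-Dx-\be Bx.$$
In this notation \eqref{sys} says that $\xi\in Ay$.

\begin{lemma}\label{chain}
Assume $(H1)$, let $A=\partial f$ with $f$ proper, convex and lower semicontinuous, and let $\la,\be$ be of class $C^1$. Then $y$, $r$, $\xi$ and $f\circ y$ are locally Lipschitz continuous, and $\frac d{dt}f(y)=\<\xi,\dot y\>$ almost everywhere.
\end{lemma}

\begin{proof}
The function $y$ is the right-hand side of \eqref{sys}, so it is locally Lipschitz continuous by the previous proof. The same follows for $r$ and $\xi$. The remaining assertions are consequences of
$$\<\xi(s),y(t)-y(s)\>\le f(y(t))-f(y(s))\le\<\xi(t),y(t)-y(s)\>.\qedhere$$
\end{proof}

\section{Preparatory lemmas}\label{sec3}

We will work with the following hypotheses.

\medskip
\noindent$(H2)$: $A+N_C$ is maximally monotone and $S:=\zer(A+D+N_C)\ne\emptyset$.

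\smallskip
\noindent$(H3)$: $\Ga\la\to0$, $\Ga\la\notin L^1$ and $\Ga^3\la^2\in L^1$.

\smallskip
\noindent$(H_{fitz})$: $\Ga\la\be\,\Phi(p/\be)\in L^1$ for every $p\in\ran N_C$.

\medskip
\noindent The damping will be tied to the other parameters by one of two alternative conditions.

\medskip
\noindent$(H_{mon})$: $(4-\theta)\big(\liminf_{t\to+\infty}\ga(t)\big)^2>4$.

\smallskip
\noindent$(H_{sub})$: $A=\partial f$ with $f$ proper, convex and lower semicontinuous; $\la,\be$ are of class $C^1$ with $\dot\la/\la\to0$ and $\dot\be/\be\to0$; the limit $\gb\ge0$ exists; and
\begin{equation}\label{subthr}
\limsup_{t\to+\infty}L_B\la\be\Ga^2<1.
\end{equation}
If $\gb=0$, it is required in addition that
\begin{equation}\label{van}
\limsup_{t\to+\infty}\dot\Ga<\frac12,\qquad\limsup_{t\to+\infty}\frac1{\Ga\la}\frac d{dt}(\Ga^2\la)<\frac12.
\end{equation}

\begin{remark}\label{compare}
If $\liminf\ga>0$, then $\Ga$ lies between two positive constants and can be deleted from $(H3)$ and $(H_{fitz})$. In that case $(H2)$, $(H3)$ and $(H_{fitz})$ are exactly the hypotheses with these names in \cite{BCL}. The last of them comes from \cite{BC1} and goes back to Attouch and Czarnecki \cite{ACz}. The remaining assumptions of \cite{BCL} imply $(H1)$ and $(H_{mon})$, since they give $(4-\theta)\gb^2>6$. For $\gb>0$, inequality \eqref{subthr} is the same as \eqref{thr2}.
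\end{remark}

Under $(H3)$ we have $\la\to0$. Under either of $(H_{mon})$ and $(H_{sub})$ the functions $\Ga^2\la\be$ and $\la\be$ are bounded. We begin with two elementary lemmas on real functions.

\begin{lemma}\label{ode}
Assume $(H1)$. If $j$ is a real $C^1$ function and $j+\Ga\frac{dj}{dt}\to\ell\in\R$, then $j\to\ell$.
\end{lemma}

\begin{proof}
The function $I(t)=\int_t^{+\infty}\exp(-\int_0^s\ga)\,ds$ decreases to $0$, and $\Ga=-I/\dot I$. Thus $\frac d{dt}(j/I)=(j+\Ga\frac{dj}{dt})\frac d{dt}(1/I)$, and l'H\^opital's rule applies.
\end{proof}

\begin{lemma}\label{taub}
Let $k$ and $\nu>0$ be continuous real functions on $[0,+\infty)$ with $\nu\notin L^1$. Suppose that
\begin{itemize}
\item[(a)] $\int_{\{|k|>\ep\}}\nu<+\infty$ for every $\ep>0$;
\item[(b)] $k(t)-k(s)\ge-K\int_s^t\nu-\delta(s)$ for all $t\ge s$, where $\delta(s)\to0$ as $s\to+\infty$.
\end{itemize}
Then $k(t)\to0$ as $t\to+\infty$.
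\end{lemma}

\begin{proof}
Fix $\ep>0$. For large $t$ consider the two intervals adjacent to $t$ over each of which $\nu$ has integral $\ep$. They move to infinity with $t$. By (a) they eventually contain points $t^-\le t\le t^+$ with $|k(t^\pm)|\le\ep$. Then (b) gives $-(1+K)\ep-\delta(t^-)\le k(t)\le(1+K)\ep+\delta(t)$.
\end{proof}

Take $(u,w)\in\gr(A+D+N_C)$, say $w=v+Du+p$ with $v\in Au$ and $p\in N_C(u)$, and put
$$h:=\tfrac12\|x-u\|^2,\qquad a:=\la(\xi-v),\qquad b:=\la\be Bx,\qquad e:=\la(Dx+v).$$
Then
\begin{equation}\label{basic}
r+a+b+e=0,\qquad\<a,y-u\>\ge0,\qquad\|b\|^2\le L_B\la\be\<b,x-u\>,\qquad\|e\|\le K\la(1+\|x\|).
\end{equation}

\begin{lemma}\label{ident}
Assume $(H1)$. For all $t\ge0$ and $\ep>0$ we have
\begin{align}
\frac1\Ga\frac d{dt}(h+\Ga\dot h)&=\ddot h+\ga\dot h=\|\dot x\|^2+\<r,x-u\>\nonumber\\
&=\|\dot x\|^2-\|r\|^2-\<a,y-u\>-\<b+e,x-u\>-\<b+e,r\>,\label{id}\\
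\<e,x-u\>&\ge\la\<w,x-u\>+\la\<Dx-Du,x-u\>-\ep\<b,x-u\>-\ep\la\be\,\Phi\Big(\frac p{\ep\be}\Big).\label{elow}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{id} use \eqref{Gamma} and $\<r,x-u\>=-\<a+b+e,y-u\>-\|r\|^2$. For \eqref{elow} write $e=\la(Dx-Du+w-p)$ and apply \eqref{fitz} to $p/(\ep\be)$ and $z=x$.
\end{proof}

In the rest of this section we assume $(H1)$--$(H3)$ and $(H_{fitz})$. We take $u\in S$ and $w=0$, and \emph{move the origin to $u$}. The quantity to be dissipated is the sum of nonnegative terms
$$\Delta:=\|\dot x\|^2+\|r\|^2+\<a,y\>+\<b,x\>+|\<e,x\>|.$$

\begin{definition}\label{defen}
A locally absolutely continuous real function $E$ is an \emph{energy} if there are $c,K>0$ and a function $\chi\ge0$ with $\Ga\chi\in L^1$ such that, for almost all large $t$,
\begin{gather}
E\ge c\big(\|x\|^2+\Ga^2\|\dot x\|^2\big)-K,\label{E1}\\
\dot E/\Ga+c\Delta\le\chi\,(1+\|x\|^2).\label{E2}
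\end{gather}
A real function $N$ is \emph{negligible} if for every $\ep>0$ there is $\chi\ge0$ with $\Ga\chi\in L^1$ such that $|N|\le\ep\Delta+\chi\,(1+\|x\|^2)$ for almost all large $t$. We write $X\simeq X'$ if $X-X'$ is negligible, and $X\lesssim X'$ if $X-X'$ is eventually bounded above by a negligible function.
\end{definition}

Thus \eqref{E2} holds as soon as $\dot E/\Ga\lesssim-c\Delta$ for some $c>0$. Sums and bounded multiples of negligible functions are negligible. Moreover, the functions
\begin{equation}\label{negl}
o(1)\Delta,\qquad\Ga^2\la^2(1+\|x\|)^2,\qquad\Ga\la(1+\|x\|)\sqrt\Delta,\qquad|\<e,x\>|-\<e,x\>
\end{equation}
are negligible. For the second and the third this follows from $(H3)$ and Young's inequality, and it remains true without the factors $\Ga$ because $\inf\Ga>0$. For the fourth it follows from \eqref{elow} and $(H_{fitz})$.

For a given $\vt>\theta$ we put $q:=\<b,x\>-\|b\|^2/\vt$. By \eqref{basic},
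\begin{equation}\label{q}
c\<b,x\>\le q\le\<b,x\>\quad\text{for large }t.
\end{equation}

\begin{lemma}\label{lmon}
If $(H_{mon})$ holds, then there exists an energy.
\end{lemma}

\begin{proof}
Choose $0<\ga_0<\liminf\ga$ and $\vt\in(\theta,4)$ such that $\alpha:=1-\vt/4$ satisfies $\alpha\ga_0^2>1$. Let
$$E:=h+\Ga\dot h+\alpha\ga_0\Ga\|\dot x\|^2.$$
For large $t$ we have $\ga\ge\ga_0$ and $\Ga\le1/\ga_0<\alpha\ga_0$. Hence $E\ge\frac12\|x\|^2+\<x,\Ga\dot x\>+\|\Ga\dot x\|^2$, which gives \eqref{E1}. Furthermore,
$$\frac1\Ga\frac d{dt}\big(\Ga\|\dot x\|^2\big)=2\<r,\dot x\>-\Big(\ga+\frac1\Ga\Big)\|\dot x\|^2\le2\<r,\dot x\>-2\ga_0\|\dot x\|^2,$$
and $\<b,x\>+\<b,r\>\ge q-\frac\vt4\|r\|^2$. With \eqref{id} and \eqref{negl} we obtain
$$\dot E/\Ga\lesssim-\alpha\|r-\ga_0\dot x\|^2-(\alpha\ga_0^2-1)\|\dot x\|^2-\<a,y\>-q-|\<e,x\>|\le-c\Delta.\qedhere$$
\end{proof}

When $A=\partial f$, we put
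$$F:=f-f(0)-\<v,\cdot\>\ge0,\qquad P:=\la F(y).$$
Since $a\in\partial(\la F)(y)$ and $F(0)=0$, we have $0\le P\le\<a,y\>$. Under $(H_{sub})$, Lemma \ref{chain} shows that $a,b,e,P$ are locally Lipschitz continuous. Almost everywhere,
\begin{equation}\label{der}
\dot P=\<a,\dot y\>+\frac{\dot\la}\la P,\qquad\dot b=b_1+o(1)b,\qquad\dot e=e_1+o(1)e,
\end{equation}
where $b_1:=\la\be\frac d{dt}Bx$ and $e_1:=\la\frac d{dt}Dx$. Passing to the limit in difference quotients gives
\begin{equation}\label{der2}
\|b_1\|^2\le L_B\la\be\<b_1,\dot x\>,\qquad\|b_1\|\le L_B\la\be\|\dot x\|,\qquad\|e_1\|\le L_D\la\|\dot x\|.
\end{equation}

The next lemma is the core of the paper.

\begin{lemma}\label{lsub}
If $(H_{sub})$ holds with $\gb>0$, then there exists an energy.
\end{lemma}

\begin{proof}
Fix $\vt\in(\theta,\gb^2)$ and define constants $\tau,m,l$ by
$$\begin{array}{llll}
\tau=\gb-2/\gb,&m=1,&l=2/\gb&\text{if }\gb\le2,\\[1mm]
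\tau>1,\ \ \tau+1/\tau=\gb,\quad&m=2\tau/\gb>1,\quad&l=(1+\tau^4)/\gb\quad&\text{if }\gb>2.
\end{array}$$
In both cases $\tau<\gb$. Put
$$z:=x+\tau\dot x,\qquad d:=y-z=r-\tau\dot x,\qquad Y:=z+md=y+(m-1)d.$$
We apply $\TT:=\id+\tau\frac d{dt}$ to the equation in \eqref{basic} and take the inner product with $Y$:
\begin{equation}\label{four}
\<\TT r,Y\>+\<\TT b,Y\>+\<\TT e,Y\>+\<\TT a,Y\>=0.
\end{equation}
The four terms are estimated separately. We will use that, by \eqref{basic},
\begin{equation}\label{abound}
\|b\|^2\le K\Delta,\qquad\|a\|^2\le K(\Delta+\|e\|^2),\qquad\|a\|^2\le K(1+\|x\|^2+\|r\|^2).
\end{equation}

\emph{Step 1: the term with $r$.} Let
$$U:=\tau\<r,x\>+\frac{\tau m}2\|r\|^2-(m-1)\tau^2\<r,\dot x\>+\frac l2\|\dot x\|^2.$$
From $Y=x+mr-(m-1)\tau\dot x$ and $\ddot x=r-\ga\dot x$ we get
\begin{align*}
\<r,Y\>&=\ddot h+\ga\dot h-\|\dot x\|^2+m\|r\|^2-(m-1)\tau\<r,\dot x\>,\\
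\tau\<\dot r,Y\>&=\dot U-\tau\<r,\dot x\>+\<(m-1)\tau^2r-l\dot x,\,r-\ga\dot x\>.
\end{align*}
Replacing $\ga$ by $\gb$ in the last inner product causes an error $o(1)\Delta$. Hence $\<\TT r,Y\>\simeq\ddot h+\ga\dot h+\dot U+R$, where
$$R=\big(m+(m-1)\tau^2\big)\|r\|^2-\big(m\tau+(m-1)\tau^2\gb+l\big)\<r,\dot x\>+(l\gb-1)\|\dot x\|^2.$$
For $\gb\le2$ this equals
$$\|r\|^2-\gb\<r,\dot x\>+\|\dot x\|^2=\frac{\gb^2}4\|d\|^2+\Big(1-\frac{\gb^2}4\Big)\|r-\gb\dot x\|^2.$$
For $\gb>2$ the relations $\tau\gb=1+\tau^2$ and $m\gb=2\tau$ give
$$R=\tau^2\|r\|^2-2\tau^3\<r,\dot x\>+\tau^4\|\dot x\|^2=\tau^2\|d\|^2.$$
In both cases, therefore,
\begin{equation}\label{tr}
\<\TT r,Y\>\gtrsim\ddot h+\ga\dot h+\dot U+\frac{m^2\gb^2}4\|d\|^2.
\end{equation}

\emph{Step 2: the terms with $b$ and $e$.} Expanding the products yields
$$\<\TT b,z\>-\frac1\vt\|\TT b\|^2=q+\tau\dot q+\tau^2\Big(\<\dot b,\dot x\>-\frac1\vt\|\dot b\|^2\Big).$$
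By \eqref{der} and \eqref{der2}, the last bracket differs by $o(1)\Delta$ from $\<b_1,\dot x\>-\|b_1\|^2/\vt$, which is nonnegative for large $t$. Since $\|\TT b\|^2/\vt+m\<\TT b,d\>\ge-m^2\vt\|d\|^2/4$, it follows that
\begin{equation}\label{tb}
\<\TT b,Y\>\gtrsim q+\tau\dot q-\frac{m^2\vt}4\|d\|^2.
\end{equation}
Next, $\TT e=(1+o(1))e+\tau e_1$ and $\|Y-x\|\le K\sqrt\Delta$. Thus \eqref{negl} and \eqref{der2} give
\begin{equation}\label{te}
\<\TT e,Y\>\simeq|\<e,x\>|.
\end{equation}

\emph{Step 3: the term with $a$.} Let $G:=\<a,y\>-P$, so that $0\le G\le\Delta$. By \eqref{der} we have $\dot G=\<\dot a,y\>-(\dot\la/\la)P$, and hence
\begin{equation}\label{tay}
\<\TT a,y\>\simeq\<a,y\>+\tau\dot G.
\end{equation}
For $\gb>2$ we also have to estimate $\<\TT a,d\>$. In this case we introduce
$$\zeta(t):=\tau\int_0^t\exp(\tau(s-t))\,y(s)\,ds,\qquad\hat P(t):=\la(t)\,\tau\int_0^t\exp(\tau(s-t))\,F(y(s))\,ds,$$
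$$\eta:=\zeta-z,\qquad\hat G:=\<a,y-\zeta\>-P+\hat P,\qquad\hat\Delta:=\Delta+\hat P+\|\eta\|^2.$$
For $\gb\le2$ we set $\hat P=0$, $\eta=0$ and $\hat\Delta=\Delta$. In the rest of the proof negligibility is understood with $\hat\Delta$ in place of $\Delta$.

Let $\gb>2$. Jensen's inequality, together with $F(0)=0$, and the subgradient inequality give
$$\hat P\ge\la F(\zeta)\ge P+\<a,\zeta-y\>,$$
that is, $\hat G\ge0$. From $\tau\gb=1+\tau^2$ we get $\dot z=\tau d-\tau(\ga-\gb)\dot x$. As $\dot\zeta=\tau(y-\zeta)$, we find, using \eqref{der} for the last identity,
\begin{gather*}
\dot\eta=-\tau\eta+\tau(\ga-\gb)\dot x,\qquad\frac d{dt}\hat P=\tau(P-\hat P)+\frac{\dot\la}\la\hat P,\\
\frac d{dt}\hat G=\<\dot a,y-\zeta\>-\tau\hat G-\frac{\dot\la}\la(P-\hat P).
\end{gather*}
Since $\<a,y-\zeta\>=\hat G+P-\hat P$, these identities imply
\begin{align*}
\<\TT a,y-\zeta\>&\simeq\frac d{dt}\Big(\tau\hat G+\frac1\tau\hat P\Big)+(1+\tau^2)\hat G,\\
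\<\TT a,\eta\>&\simeq\tau\frac d{dt}\<a,\eta\>+(1+\tau^2)\<a,\eta\>,
\end{align*}
and $\frac d{dt}\|\eta\|^2\simeq-2\tau\|\eta\|^2$. For $M>0$ define
$$W:=(m-1)\Big(\tau\hat G+\frac1\tau\hat P+\tau\<a,\eta\>\Big)+\frac1{2\tau}\hat P+M\|\eta\|^2.$$
In view of $d=(y-\zeta)+\eta$, \eqref{tay} and $\hat G\ge0$, we obtain
$$\<\TT a,Y\>\gtrsim\tau\dot G+\dot W+\<a,y\>-\tfrac12(P-\hat P)+2\tau M\|\eta\|^2+(m-1)(1+\tau^2)\<a,\eta\>.$$
Given $\ep>0$, Young's inequality allows us to choose $M$ so large that
\begin{gather}
\<\TT a,Y\>\gtrsim\tau\dot G+\dot W+\tfrac12\<a,y\>+\tfrac12\hat P+\|\eta\|^2-\ep\|a\|^2,\label{ta}\\
-\ep\|a\|^2\le W\le K_\ep(\hat\Delta+\|e\|^2).\label{W}
\end{gather}
The upper bound for $W$ comes from $\hat G\le\|a\|\,\|d-\eta\|+\hat P$ and \eqref{abound}. For $\gb\le2$ we have $Y=y$, and \eqref{ta} and \eqref{W} hold with $W=0$ by \eqref{tay}.

\emph{Step 4: proof of \eqref{E2}.} Because $\vt<\gb^2$ and $\tau<\gb$, we can fix $\kappa>0$ so small that
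$$R_0:=\frac{m^2(\gb^2-\vt)}4\|d\|^2-\kappa\<d,\dot x\>+\kappa(\gb-\tau)\|\dot x\|^2\ge c\big(\|\dot x\|^2+\|r\|^2\big).$$
Define
$$V:=U+\tau(q+G)+\frac\kappa2\|\dot x\|^2+W,\qquad E:=h+\Ga\dot h+\Ga V.$$
We insert \eqref{tr}, \eqref{tb}, \eqref{te} and \eqref{ta} into \eqref{four}, and use $\frac12\frac d{dt}\|\dot x\|^2\simeq\<d,\dot x\>-(\gb-\tau)\|\dot x\|^2$. This gives
$$\ddot h+\ga\dot h+\dot V\lesssim-R_0-q-|\<e,x\>|-\tfrac12\<a,y\>-\tfrac12\hat P-\|\eta\|^2+\ep\|a\|^2.$$
By \eqref{q} and \eqref{abound}, the right-hand side is $\lesssim-c\hat\Delta$ if $\ep$ is small enough. Moreover, the identity
$$\<r,x\>=\<a,r\>-\<a,y\>-\<b+e,x\>$$
and \eqref{W} show that $|V|\le K(\hat\Delta+\|e\|^2)$. Since $\dot\Ga\to0$, the function $\dot\Ga V/\Ga$ is negligible. Consequently,
$$\dot E/\Ga=\ddot h+\ga\dot h+\dot V+\dot\Ga V/\Ga\lesssim-c\hat\Delta,$$
which implies \eqref{E2} because $\hat\Delta\ge\Delta$.

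\emph{Step 5: proof of \eqref{E1}.} Let $Q:=\frac\gb2\|x\|^2+\<x,\dot x\>+U$. As $\Ga\to1/\gb$,
$$E/\Ga=Q+\frac\kappa2\|\dot x\|^2+\tau(q+G)+W+o(1)\|x\|^2,$$
and it is enough to bound this from below by $c(\|x\|^2+\|\dot x\|^2)-K$ for large $t$. Recall that $q+G\ge0$ for large $t$.

If $\gb>2$, then $\tau>0$, and expanding shows that
$$Q=\frac\gb2\|z\|^2+\tau\<z,d\>+\frac{\tau^2}\gb\|d\|^2=\frac\gb4\big(\|z\|^2+\|Y\|^2\big).$$
Hence $Q+\frac\kappa2\|\dot x\|^2\ge c(\|x\|^2+\|\dot x\|^2+\|r\|^2)$, with $c$ independent of $\ep$. The bound follows from \eqref{W} and \eqref{abound}, provided that $\ep$ was chosen small enough.

If $\sqrt2\le\gb\le2$, then $\tau\ge0$ and $W=0$. The bound follows from $\kappa>0$ and
$$Q=\frac1\gb\Big\|\dot x+\frac\gb2x\Big\|^2+\frac\tau2\|y\|^2+\Big(\frac1\gb-\frac\gb4\Big)\|x\|^2.$$

If $\gb<\sqrt2$, then $\tau<0$, $W=0$ and $\vt<2$. Substituting $G=-\<r+b+e,y\>-P$, we get
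$$Q+\tau(q+G)=\frac\gb2\|x\|^2+\<x,\dot x\>+\frac1\gb\|\dot x\|^2+|\tau|\Big(\frac12\|r\|^2+\<b,r\>+\frac1\vt\|b\|^2+P+\<e,y\>\Big).$$
The first three terms form a positive definite quadratic form in $(x,\dot x)$. The bracket is at least
$$\Big(\frac12-\frac\vt4\Big)\|r\|^2-\|e\|\big(\|x\|+\|r\|\big)\ge-o(1)(1+\|x\|^2),$$
because $\la\to0$. This completes the proof.
\end{proof}

\begin{lemma}\label{lvan}
If $(H_{sub})$ holds with $\gb=0$, then there exists an energy.
\end{lemma}

\begin{proof}
Define
$$Z:=\|r\|^2+2\<b+e,r\>+2P,\qquad E:=h+\Ga\dot h+\Ga^2\|\dot x\|^2+\Ga^2Z.$$
By \eqref{subthr}, $\Ga\|b\|\le\Ga L_B\la\be\|x\|\le\|x\|/\Ga$ for large $t$. Since $\Ga\to+\infty$ and $\Ga\la\to0$, we get
$$\Ga^2Z\ge-\Ga^2\|b+e\|^2\ge-o(1)(1+\|x\|^2),$$
and \eqref{E1} follows.

From \eqref{Gamma}, \eqref{der} and $a=-(r+b+e)$ we obtain
$$\frac d{dt}(\Ga\dot x)=\Ga r-\dot x,\qquad\dot Z=-2\<r+b+e,\dot x\>+2\frac{\dot\la}\la P+2\<\dot b+\dot e,r\>.$$
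Together with \eqref{id}, this yields
$$\frac{\dot E}\Ga=-\|\dot x\|^2-2\Ga\<b,\dot x\>-\<b,x\>-(1-2\dot\Ga)\|r\|^2-\<a,y\>+\frac{2P}{\Ga\la}\frac d{dt}(\Ga^2\la)-\<e,x\>+N,$$
where
$$N=(4\dot\Ga-1)\<b+e,r\>-2\Ga\<e,\dot x\>+2\Ga\<\dot b+\dot e,r\>.$$
For large $t$ we have $|\dot\Ga|\le1$, $\Ga\|b\|\le\sqrt\Delta$, $\Ga\|b_1\|\le\|\dot x\|/\Ga$ and $\Ga\|e_1\|\le L_D\Ga\la\|\dot x\|$. Hence $N$ is negligible by \eqref{der} and \eqref{negl}.

By \eqref{subthr} and \eqref{van} there is $\kappa\in(0,1)$ such that, for large $t$,
$$L_B\la\be\Ga^2\le\kappa^2,\qquad2\dot\Ga\le\kappa,\qquad\frac2{\Ga\la}\frac d{dt}(\Ga^2\la)\le\kappa.$$
The first inequality and \eqref{basic} give $2\Ga|\<b,\dot x\>|\le\kappa(\|\dot x\|^2+\<b,x\>)$. As $0\le P\le\<a,y\>$, we conclude that $\dot E/\Ga\lesssim-(1-\kappa)\Delta$.
\end{proof}

\section{Main result: convergence of the trajectories}\label{sec4}

We use the ergodic form of the Opial Lemma, see \cite[Lemma 2.3]{ACz}.

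\begin{lemma}\label{opial}
Let $S\subseteq\HH$ be nonempty, and let $x:[0,+\infty)\to\HH$ and $\rho:[0,+\infty)\to(0,+\infty)$ be continuous with $\rho\notin L^1$. Put $\tilde x(t)=\int_0^t\rho x\big/\int_0^t\rho$. If $\lim_{t\to+\infty}\|x(t)-z\|$ exists in $\R$ for all $z\in S$, and all weak sequential cluster points of $\tilde x$ lie in $S$, then $\tilde x(t)$ converges weakly to a point of $S$.
\end{lemma}

\begin{theorem}\label{main}
Let $A$ be maximally monotone, $D$ monotone and Lipschitz continuous, and $B$ $L_B^{-1}$-cocoercive. Assume $(H1)$--$(H3)$, $(H_{fitz})$, and one of the conditions $(H_{mon})$ and $(H_{sub})$. Let $x$ be the solution of \eqref{sys}, and put
$$\tilde x(t):=\frac{\int_0^t\Ga(s)\la(s)x(s)\,ds}{\int_0^t\Ga(s)\la(s)\,ds}.$$
Then the following assertions hold as $t\to+\infty$.
\begin{itemize}
\item[(i)] The functions $x$ and $\Ga\dot x$ are bounded, and $\dot x(t)\to0$. For every $x^*\in S$, the distance $\|x(t)-x^*\|$ converges, $\frac d{dt}\|x(t)-x^*\|^2\to0$, and
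$$\int_0^{+\infty}\Ga\Big(\|\dot x\|^2+\|\ddot x\|^2+\la\be\|Bx\|^2+\la\be\<Bx,x-x^*\>\Big)dt<+\infty.$$
\item[(ii)] $\tilde x(t)$ converges weakly to some $x_\infty\in S$. If $\ga$ has a positive limit, then so does $\int_0^t\la x\big/\int_0^t\la$.
\item[(iii)] If $A$ or $D$ is strongly monotone, then $x(t)$ converges strongly to the only point of $S$.
\item[(iv)] Let $A=\partial f$ with $f$ proper, convex and lower semicontinuous, and let $D$ be cocoercive. If $\HH$ is finite-dimensional, or if $f$ is finite and continuous at some point of $C$, then $x(t)$ itself converges weakly to $x_\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
We write $\rho:=\Ga\la$.

(i) Take $x^*\in S$ as the origin. By Lemmas \ref{lmon}, \ref{lsub} and \ref{lvan} there is an energy $E$. After adding a constant we may assume that $E\ge c(1+\|x\|^2+\Ga^2\|\dot x\|^2)$ for large $t$. Then \eqref{E2} gives $\dot E+c\Ga\Delta\le K\Ga\chi E$, and $E$ is bounded by Gronwall's lemma. Hence $x$ and $\Ga\dot x$ are bounded, and
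\begin{equation}\label{int}
\Ga\Delta\in L^1.
\end{equation}
Since $\ddot x=r-\ga\dot x$ and $B$ is cocoercive, the integral in (i) is finite. In particular, $\|\dot x\|^2$ and its derivative are integrable. Thus $\dot x\to0$, and also $\dot h=\<x,\dot x\>\to0$. By \eqref{id},
$$\Big|\frac d{dt}(h+\Ga\dot h)\Big|\le K\Ga(\Delta+\la^2)\in L^1.$$
So $h+\Ga\dot h$ converges, and $h$ converges by Lemma \ref{ode}.

(ii) Let $(u,w)\in\gr(A+D+N_C)$ be arbitrary, and use the notation of Lemma \ref{ident}. From \eqref{id} and \eqref{elow} with $\ep=1$ we get
$$\frac d{dt}(h+\Ga\dot h)+\rho\<w,x-u\>\le\Ga\|\dot x\|^2+\frac\Ga4\|b+e\|^2+\Ga\la\be\,\Phi(p/\be).$$
The right-hand side is integrable by (i), $(H3)$ and $(H_{fitz})$, and $h+\Ga\dot h$ is bounded by (i). Integration gives
$$\<w,\tilde x(t)-u\>\le K\Big/\int_0^t\rho.$$
The operator $A+D+N_C$ is maximally monotone by $(H2)$. So \eqref{minty} shows that every weak sequential cluster point of $\tilde x$ lies in $S$, and Lemma \ref{opial} applies. If $\gb>0$, then $\Ga\to1/\gb$. As $x$ is bounded and $\la\notin L^1$, the difference of the two averages then tends to $0$ in norm.

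(iii) Take the point of $S$ as the origin. By \eqref{int}, \eqref{elow} and $(H_{fitz})$,
\begin{equation}\label{int2}
\rho\<\xi-v,y\>\in L^1,\qquad\rho\<Dx-D0,x\>\in L^1,\qquad\rho\|r\|^2\in L^1.
\end{equation}
These three relations hold for any solution taken as the origin and do not use strong monotonicity. If $A$ or $D$ is strongly monotone, they imply $\rho\|x\|^2\in L^1$. Since $\rho\notin L^1$ and $\|x\|$ converges, its limit is $0$.

(iv) Take $x_\infty$ as the origin, with $v+D0+p=0$ as in Section \ref{sec3}, and let
$$\Theta:=F(y)+\|Dx-D0\|^2+\|r\|^2+|\<p,x\>|+\Ga\|\dot x\|+\|Bx\|.$$
We first show that $\rho\Theta\in L^1$. The first three terms are covered by \eqref{int2}. For the fourth and the fifth we use
$$\la\<p,x\>=\la\<Dx-D0,x\>-\<e,x\>,\qquad2\rho\Ga\|\dot x\|\le\Ga^3\la^2+\Ga\|\dot x\|^2.$$
The last term vanishes if $C=\HH$. Otherwise $\ran N_C\neq\{0\}$, so $\rho/\be\in L^1$ by \eqref{fitzlow} and $(H_{fitz})$. Then $2\rho\|Bx\|\le\rho/\be+\rho\be\|Bx\|^2$ is integrable.

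Next we claim that
\begin{equation}\label{good}
t_n\to+\infty\ \text{ and }\ \Theta(t_n)\to0\quad\Longrightarrow\quad x(t_n)\rightharpoonup0.
\end{equation}
Let $\bar x$ be the weak limit of a subsequence of $x(t_n)$. Then $y(t_n)\rightharpoonup\bar x$ along this subsequence. By lower semicontinuity $F(\bar x)=0$, so $v\in\partial f(\bar x)$. The closedness of the graphs gives $D\bar x=D0$ and $B\bar x=0$. Finally, $\<p,\bar x\>=0=\sigma_C(p)$, so $p\in N_C(\bar x)$. Hence $\bar x\in S$. By (i), applied to $0$ and to $\bar x$, the function $\<x(t),\bar x\>$ has a limit. This limit equals $\|\bar x\|^2$ by the choice of $\bar x$, and it equals $0$ because $\tilde x\rightharpoonup0$. This proves \eqref{good}.

Sequences as in \eqref{good} exist, since $\rho\Theta\in L^1$ and $\rho\notin L^1$. As $\|x\|$ converges, the finite-dimensional case is settled.

Suppose now that $f$ is finite and continuous at $\bar u\in C$. The function $\hat x:=x+\Ga\dot x$ is bounded, and $\frac d{dt}\hat x=\Ga r=-\Ga(a+b+e)$. For $u\in C$ put $k_u:=\<\hat x,u\>$. Given $\ep>0$, it follows from \eqref{good} that $\Theta$ is bounded away from $0$ at all large times at which $|k_u|>\ep$. Thus $k_u$ satisfies condition (a) of Lemma \ref{taub} with $\nu=\rho$. Since $\<b,u\>\le\<b,x\>\le\Delta$, we also have
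\begin{equation}\label{ku}
\dot k_u\ge-\Ga\<a,u\>-\Ga\Delta-K\rho.
\end{equation}

The function $F$ is bounded on a ball of some radius $\varrho>0$ around $\bar u$. Hence the subgradient inequality gives $\<a,\bar u\>+\varrho\|a\|\le\<a,y\>+K\la$, and \eqref{ku} implies
$$\dot k_{\bar u}\ge\varrho\,\Ga\|a\|-2\Ga\Delta-K\rho.$$
By \eqref{int} and Lemma \ref{taub}, $k_{\bar u}\to0$. Integrating the same inequality, we then obtain
\begin{equation}\label{aint}
\int_s^t\Ga\|a\|\le K\int_s^t\rho+\delta(s)\quad\text{for all }t\ge s,\qquad\text{where }\delta(s)\to0.
\end{equation}
Now \eqref{ku}, \eqref{aint} and Lemma \ref{taub} show that $k_u\to0$ for every $u\in C$.

We apply Lemma \ref{taub} once more, to $k:=\|B\hat x\|$ and $\nu:=\rho(1+\be)$. Condition (b) follows from \eqref{aint} and
$$|k(t)-k(s)|\le L_B\int_s^t\Ga\big(\|a\|+\|b\|+\|e\|\big).$$
Moreover, $k\le\|Bx\|+L_B\Ga\|\dot x\|$. Hence $\rho k\in L^1$, and $\rho\be k^2\in L^1$ by (i) and the boundedness of $\Ga^2\la\be$. This gives (a), so $B\hat x\to0$.

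Every weak sequential cluster point $\bar x$ of $\hat x$ therefore lies in $C$ and satisfies $\|\bar x\|^2=\lim k_{\bar x}=0$. Thus $\hat x\rightharpoonup0$. Lemma \ref{ode}, applied to $\<x,u\>$ for each $u\in\HH$, yields $x\rightharpoonup0$.
\end{proof}

By Remark \ref{compare}, assertions (i)--(iii) contain the main theorem of \cite{BCL}. For problem \eqref{opt} without strong convexity, that paper obtains convergence of the averages. Assertion (iv) gives convergence of the trajectory.

\begin{corollary}
Suppose that \eqref{opt} has a solution, that $\min\psi=0$, and that $f$ is finite and continuous at some point of $C=\argmin\psi$. Let $A=\partial f$, $D=\nabla g$ and $B=\nabla\psi$. Assume $(H1)$, $(H3)$, one of $(H_{mon})$ and $(H_{sub})$, and
$$\int_0^{+\infty}\Ga\la\be\Big[\psi^*\Big(\frac p\be\Big)-\sigma_C\Big(\frac p\be\Big)\Big]dt<+\infty\quad\text{for all }p\in\ran N_C,$$
where $\psi^*$ is the Fenchel conjugate of $\psi$. Then every trajectory of \eqref{sys} converges weakly to a solution of \eqref{opt}.
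\end{corollary}

\begin{proof}
The operators $B$ and $D$ are cocoercive by the Baillon-Haddad theorem. The Moreau-Rockafellar sum rule gives $(H2)$ and identifies $S$ with the solution set of \eqref{opt}. For $u\in C$, convexity gives $\<\nabla\psi(z),u-z\>\le-\psi(z)$, and hence $\varphi_B(u,p)\le\psi^*(p)$. So $(H_{fitz})$ holds, and Theorem \ref{main}(iv) applies.
\end{proof}

\section{Sharpness of the thresholds}\label{sec5}

Neither \eqref{thr1} nor \eqref{thr2} can be weakened, not even to a non-strict inequality. The examples are nonlinear, slowly varying versions of the planar spiral in \cite{AM}.

\begin{theorem}\label{sharp}
Let $\ga>0$ and $\theta\ge0$ be constants with $(4-\theta)\ga^2\le4$, and let $\HH=\R^2$ and $D=0$. There exist a continuous strongly monotone operator $A$, a $1$-cocoercive operator $B$, and smooth functions $\la,\be$ with $\dot\la/\la\to0$, $\dot\be/\be\to0$ and $\la\be\to\theta$, such that $(H1)$--$(H3)$ and $(H_{fitz})$ hold, while some trajectory of \eqref{sys} satisfies
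$$\|x(t)\|\to+\infty\quad\text{and}\quad\|\tilde x(t)\|\to+\infty.$$
If $\ga^2\le\theta$, then $A$ can be chosen to be the gradient of a strongly convex function.
\end{theorem}

\begin{proof}
We identify $\R^2$ with $\mathbb C$. For a large constant $T$ put
$$\la:=\frac1{t+T},\qquad\omega:=\frac1{\ln(t+T)},\qquad\mu:=\theta+\sqrt\omega,\qquad\be:=\frac\mu\la.$$
These functions have the required asymptotic properties, and $(H1)$ and $(H3)$ hold with $\Ga=1/\ga$. In the estimates of the construction, the $O$-terms are uniform in $t\ge0$ and in large $T$, and the inequalities hold for all $t\ge0$ once $T$ is large enough. Note that $\la=O(\omega^j)$ for every $j$.

We prescribe the trajectory
$$x(t):=\exp\int_0^t\sigma,\qquad\sigma:=\omega^4+i\omega.$$
Then $\ddot x+\ga\dot x=\Pi x$ and $y=(1+\Pi)x$, where
$$\Pi=\dot\sigma+\sigma^2+\ga\sigma=i\ga\omega-\omega^2+O(\omega^4),\qquad\dot\Pi=O(\la).$$

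We first find smooth complex functions $m,n$ with $\dot m,\dot n=O(\la)$, $m=O(1)$, and
\begin{equation}\label{mn}
\Pi+m(1+\Pi)+\mu n=0,\qquad\re m\ge\omega^4,\qquad\re n-|n|^2\ge\tfrac12\omega^3.
\end{equation}
In the general case take $n:=-\frac i2\ga\omega+\frac14\ga^2\omega^2+\omega^3$ and define $m$ by the equation in \eqref{mn}. Then $\re n-|n|^2=\omega^3+O(\omega^4)$, and
\begin{align*}
|1+\Pi|^2\re m&=-\re\big[(\Pi+\mu n)(1+\overline\Pi)\big]\\
&=\Big(1-\frac{(4-\mu)\ga^2}4\Big)\omega^2+O(\omega^3)\ge\frac{\ga^2}4\omega^{5/2}+O(\omega^3).
\end{align*}
If $\ga^2\le\theta$, take instead the real function $m:=\omega^4$ and define $n$ by the equation in \eqref{mn}. Then $\mu n=\omega^2-i\ga\omega+O(\omega^4)$, and
$$\mu^2(\re n-|n|^2)=(\mu-\ga^2)\omega^2+O(\omega^4)\ge\omega^{5/2}+O(\omega^4).$$
In both cases \eqref{mn} follows.

We have $\frac d{dt}\ln|x|=\omega^4$ and $\frac d{dt}\ln|y|\ge\omega^4/2$, so $|x|$ and $|y|$ increase strictly to $+\infty$. We may therefore define
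$$B(z):=n(t)z\quad\text{if }|z|=|x(t)|,\qquad A(z):=\frac{m(t)}{\la(t)}z\quad\text{if }|z|=|y(t)|,$$
using the coefficients at $t=0$ on the discs $|z|\le|x(0)|$ and $|z|\le|y(0)|$, respectively. Each of these maps is locally Lipschitz continuous and is smooth away from one circle. Its derivative is multiplication by its coefficient, plus a term whose norm is the modulus of the derivative of that coefficient with respect to $\ln|z|$. The additional term is $O(\la\omega^{-4})$ for $B$ and $O(\omega^{-4})$ for $A$.

By \eqref{mn}, $|n-\frac12|\le\frac12-\frac12\omega^3$. Hence $B-\frac12\id$ is $\frac12$-Lipschitz continuous, which means that $B$ is $1$-cocoercive. Likewise $\re m/\la-O(\omega^{-4})\ge1$, so $A$ is strongly monotone. If $m$ is real, then $A$ is a radial vector field, and thus the gradient of a strongly convex function. By \eqref{mn},
$$y+\la A(y)=(1+m)(1+\Pi)x=(1-\mu n)x=x-\la\be B(x),$$
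so $x$ solves \eqref{sys}.

Here $C=\{0\}$ and $A+N_C=N_C$, so $(H2)$ holds. From $|x(t)|\ge\exp(t\,\omega(t)^4)$ and $\re n\ge\omega^3/2$ we get $\<Bz,z\>\ge c\min\{|z|^2,|z|^{3/2}\}$. Therefore
$$\Phi(p)=\sup_z\{\<p,z\>-\<Bz,z\>\}\le K(|p|^2+|p|^3).$$
Since $\be\to+\infty$ and $\la/\be\le\la^2/\sqrt\omega\in L^1$, condition $(H_{fitz})$ holds as well.

It remains to consider the averages. The function $M:=\la|x|/|\sigma|$ satisfies $\dot M/M=\omega^4+O(\la)\ge\omega^4/2$. Furthermore,
$$\la x=\frac d{dt}\Big(\frac{\la x}\sigma\Big)-x\frac d{dt}\Big(\frac\la\sigma\Big),\qquad\Big|x\frac d{dt}\Big(\frac\la\sigma\Big)\Big|=O(\la)M\le\frac12\dot M.$$
Hence
$$\Big|\int_0^t\la x\Big|\ge\frac{M(t)-M(0)}2\ge\frac{M(0)}2\Big(\exp\big(t\,\omega(t)^4/2\big)-1\Big).$$
As $\int_0^t\la=\ln(1+t/T)$, we conclude that $|\tilde x(t)|\to+\infty$.
\end{proof}

\begin{remark}
The constant $1$ in \eqref{subthr} is optimal for vanishing damping too. Consider the damping of Su, Boyd and Cand\`es \cite{SBC}, with the parameters
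$$\ga(t)=\frac\alpha{t+1}\quad(\alpha>3),\qquad\la(t)=\frac1{(t+1)^2\ln(t+2)},\qquad\be(t)=\kappa\ln(t+2).$$
Then $\Ga(t)=(t+1)/(\alpha-1)$, and $(H1)$, $(H3)$ and \eqref{van} hold. So does $(H_{fitz})$ whenever $\Phi(p)\le K\|p\|^2$ on $\ran N_C$. This is the case if $B$ is strongly monotone, or if $B=\nabla\psi$ with $\psi-\min\psi\ge c\operatorname{dist}^2(\cdot,C)$. For $A=\partial f$ satisfying $(H2)$, Theorem \ref{main} then applies as soon as $L_B\kappa<(\alpha-1)^2$.

Now let $\kappa>(\alpha-1)^2$, and put $n:=-(\sigma^2+(\alpha-1)\sigma)/\kappa$ for $\sigma\in\mathbb C$. The inequality $|n|^2<\re n$ holds for small purely imaginary $\sigma\neq0$. By continuity it also holds for some $\sigma$ with $\re\sigma>0$. The operator $Bz=nz$ is then $1$-cocoercive and strongly monotone, and $x(t)=(t+1)^\sigma$ is an unbounded solution of \eqref{sys} with $A=D=0$.
\end{remark}

\begin{remark}
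In Theorem \ref{sharp} the operator $B$ is not a gradient. We do not claim that \eqref{thr2} is optimal when both $A$ and $B$ derive from convex functions. We also leave open whether the conditions on $\dot\la/\la$ and $\dot\be/\be$ can be removed from $(H_{sub})$.
\end{remark}

\end{document}
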